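# On the convergence of RIGA for encoded quantum gates: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the Reference Input Generation Algorithm (RIGA), which generates a quantum gate of dimension $\bar n$ inside a closed system of dimension $n$. Pereira da Silva and Rouchon showed that, for an attractive periodic seed input and a large enough final time, RIGA with their goal-switching strategy converges exponentially with uniformly bounded inputs. This theorem is proved here by one Gronwall estimate and a pigeonhole argument. As in the original proof, the seed is taken to be attractive for every initial condition of the reference trajectory. An example shows that the theorem fails if only the first reference trajectory is attractive. A direct proof is also given that, for a controllable system with $\bar n<n$, almost every seed with enough harmonics is attractive.

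## 1 Introduction

Control pulses for quantum gates are often computed by monotonic iterations, such as the Krotov method or the closely related RIGA [1, 2, 3]. Monotonicity alone does not force the gate error to vanish. For monotonic schemes with a penalized cost, the Łojasiewicz inequality gives convergence to a critical point [4]. For RIGA with a suitable seed and a long final time, convergence to an exact gate was obtained in [2] for full gates and in [1] for encoded gates.

Consider the closed quantum system

$$\dot X(t)=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(t)\in \mathrm U(n),\tag{1}$$

where $n\ge2$, the $S_k$ belong to $\mathfrak u(n)$, and $S_1,\dots,S_m$ are not all zero. It is *controllable* if every unitary matrix can be reached from $I$ with some piecewise continuous input. A *frame* is an $n\times\bar n$ matrix with orthonormal columns.

**Problem 1.** Given frames $E,F$ and a final time $T_f$, find an input such that the solution with $X(0)=I$ satisfies $X(T_f)E=e^{\jmath\phi}F$ for some $\phi\in\mathbb R$.

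The main convergence result for this problem is [1, Theorem 7]. Its proof, the only one known to the present author, takes four appendices and six lemmas. It divides the horizon into blocks, spends one block on each intermediate goal, and tracks four coupled sequences to protect the remaining blocks.

The proof given here protects no interval. As long as the iteration contracts, the input stays within an $L^2$ distance of the seed that does not depend on $T_f$. On a long horizon it is therefore close to the seed on *some* subinterval, and one such subinterval makes the next step contract. The subinterval may change from step to step, so switchings of the goal need no separate analysis.

Bounding the length of an iteration by a geometric series is standard for gradient descent [5, 6]. The perturbation lemma used here is a counterpart of [1, Lemmas 10 and 12], written in coordinates that require no bound on the inputs. No result of [1] or [2] is used in the proofs.

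Section 2 recalls the algorithm, Section 3 states the results, and Section 4 gives some conclusions. Appendix A contains the whole proof of the convergence theorem. Appendices B and C concern only its hypothesis.

## 2 The Reference Input Generation Algorithm (RIGA)

Write $\langle A,B\rangle=\Re\operatorname{trace}(A^\dagger B)$, and let $\|\cdot\|$ be the Frobenius norm. Note that $\|\sigma A\|\le\|\sigma\|$ when $A$ is a frame. For an input $u$ and a compact interval $J$ of length $|J|>0$, let $|u(t)|$ be the Euclidean norm and $\|u\|_J$ the norm in $L^2(J)$. Put $s=(\sum_{k=1}^m\|S_k\|^2)^{1/2}$.

### 2.1 The error system and the tracking control

Let $\overline X$ be a *reference trajectory*, that is, a solution of (1) with an input $\overline u$. Let $X$ be a solution with input $u$, and set

$$\widetilde X=\overline X^\dagger X,\qquad \widetilde u=u-\overline u,\qquad \widetilde S_k=\overline X^\dagger S_k\overline X .$$

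Then $\dot{\widetilde X}=\sum_k\widetilde u_k\widetilde S_k\widetilde X$, which has norm at most $s|\widetilde u|$. Hence, if $X$ and $\overline X$ coincide at some point of $J$,

$$\max_J\|X-\overline X\|\le s\sqrt{|J|}\,\|u-\overline u\|_J.\tag{2}$$

The *partial distance* is $\operatorname{pdist}(X,\overline X)=\|(X-\overline X)E\|$. It equals $\|Z\|$, where $Z=(\widetilde X-I)E$. The partial trace Lyapunov function of [1] is $\|Z\|^2=2\bar n-2\langle E,E+Z\rangle$. With a gain $K>0$, the closed loop system is

$$\dot Z=\sum_{k=1}^m\widetilde u_k\widetilde S_k(E+Z),\qquad \widetilde u_k=2K\langle E,\widetilde S_k(E+Z)\rangle=2K\langle E,\widetilde S_kZ\rangle.\tag{3}$$

The last equality holds because $\widetilde S_k$ is anti-Hermitian. The two expressions of $\widetilde u_k$ give, respectively,

$$\frac{d}{dt}\|Z\|^2=-\frac{|\widetilde u|^2}{K},\qquad |\widetilde u|\le 2Ks\|Z\|.\tag{4}$$

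### 2.2 The goal matrices and the iteration

Fix $0<\alpha<\beta<2$ and a continuous *seed* input $\overline u^0$. Let $X^0$ be its trajectory from $I$. RIGA uses unitary goal matrices $X_g^1,\dots,X_g^p$ such that

$$\operatorname{pdist}(X^0(T_f),X_g^1)\le\beta,\qquad \operatorname{pdist}(X_g^q,X_g^{q+1})\le\alpha\quad(1\le q<p),\qquad X_g^pE=e^{\jmath\phi}F.\tag{5}$$

In [1, Appendix F], $X_g^p$ is a unitary matrix nearest to $X^0(T_f)$ among those that send $E$ to $F$ up to a phase. The other goals are $X_g^q=X^0(T_f)R^{q/p}$, where $R=X^0(T_f)^\dagger X_g^p$ and eigenangles are taken in $(-\pi,\pi]$. Since $\|R^{1/p}-I\|\le\pi\sqrt n/p$, the value $p=\lceil\pi\sqrt n/\alpha\rceil$ serves for every $T_f$. The convergence proof uses only (5).

Set $q_0=1$. Step $\ell=1,2,\dots$ consists of three operations.

- **♯1.** Let $q_\ell$ be the largest $q\in\{q_{\ell-1},\dots,p\}$ with $\operatorname{pdist}(X^{\ell-1}(T_f),X_g^q)\le\beta$. Let $d_\ell$ be this distance for $q=q_\ell$. The step is a *switching* if $q_\ell>q_{\ell-1}$.
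- **♯2.** Let $\overline X^{\ell-1}$ be the trajectory with input $\overline u^{\ell-1}$ and final value $X_g^{q_\ell}$.
- **♯3.** Track $\overline X^{\ell-1}$ in closed loop from $X(0)=I$. Denote the trajectory, error and feedback by $X^\ell$, $Z^\ell$ and $\widetilde u^\ell$. Set $\overline u^\ell=\overline u^{\ell-1}+\widetilde u^\ell$.

The trajectories $X^{\ell-1}$ and $\overline X^{\ell-1}$ share their input, so their partial distance is constant in time. Therefore

$$\|Z^\ell(0)\|=d_\ell\le\beta,\qquad\text{and}\qquad d_{\ell+1}=\|Z^\ell(T_f)\|\ \text{ if } q_{\ell+1}=q_\ell.\tag{6}$$

By (4), $\|Z^\ell(T_f)\|\le\beta$. So $q_\ell$ remains admissible in the next step, and the iteration is well defined.

### 2.3 Choice of the seed input

The seeds of [1] are the $T$-periodic inputs

$$\overline u_k(t)=\sum_{j=1}^M\big[a_{kj}\sin(2\pi jt/T)+b_{kj}\cos(2\pi jt/T)\big],\tag{7}$$

with coefficients $(\mathbf a,\mathbf b)\in\mathbb R^{2mM}$.

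## 3 Mathematical results

**Definition 1.** Let $\lambda\in(0,1)$ and $J=[t_0,t_1]$. A reference trajectory is *$\lambda$-attractive on $J$* if every closed loop trajectory with $\|Z(t_0)\|\le\beta$ satisfies

$$\|Z(t_1)\|^2\le\lambda\|Z(t_0)\|^2.$$

An input is *$\lambda$-attractive on $J$* if all reference trajectories with that input are.

For $J=[0,T_f]$, this is the attraction in $\overline B_\beta(I)$ of [1]. Since $\|Z\|$ is nonincreasing, attraction passes to larger intervals, and the factors of nonoverlapping intervals multiply.

The first result, corresponding to [1, Theorem 5], supplies attractive seeds.

**Theorem 1.** *Assume that (1) is controllable, and that either $\bar n<n$ or one of $S_1,\dots,S_m$ has nonzero trace. There exist an integer $M_0$ and a nonzero polynomial $Q$ in the derivatives $\overline u_k^{(j)}$, $0\le j\le M_0$, both depending only on the system, such that for every $\beta\in(0,2)$ and every $J$:*

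*(a) A smooth input for which $Q$ does not vanish identically on $J$ is $\lambda$-attractive on $J$ for some $\lambda\in(0,1)$.*

*(b) If $M\ge M_0$, then for almost every $(\mathbf a,\mathbf b)$ the input (7) satisfies the condition of (a). This remains true if (7) is multiplied by a smooth window function that is not identically zero on $J$.*

The main result is the convergence theorem [1, Theorem 7].

**Theorem 2.** *Let the seed be continuous and $T$-periodic, with $|\overline u_k^0|\le\mu_0$. Assume that it is a $\lambda$-attractive input on some interval $[0,T_0]$. Fix $p\ge1$ and any $\theta\in(0,1)$. There exists $T^*$ such that, for all $T_f\ge T^*$ and all goal matrices satisfying (5):*

*(a) Every input $\overline u^\ell$, and hence every reference trajectory $\overline X^\ell$, is $\theta$-attractive on $[0,T_f]$.*

*(b) One has $d_\ell\le\beta$ for all $\ell$, and $d_{\ell+1}\le\sqrt\theta\,d_\ell$ unless step $\ell+1$ is a switching. After finitely many steps $q_\ell=p$, and from then on $d_\ell$ decreases exponentially to zero.*

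*(c) With $\overline\mu=2Ks/(1-\sqrt\theta)$, one has $|\overline u_k^\ell(t)|\le\mu_0+p\overline\mu\beta$ for all $k,\ell,t$. Moreover, $\overline u^\ell$ converges uniformly to a solution of Problem 1.*

Under the assumptions of Theorem 1, these conclusions thus hold for almost every seed (7) with $M\ge M_0$. The case $p=1$ is the local result [1, Theorem 6].

**Remark 1.** In [1], attraction is assumed of the "reference input $\overline X^0$" before $T_f$ is chosen, although $\overline X^0$ depends on $T_f$. Theorem 2 reads this as a property of the input. That is what [1, Theorem 5] provides, and what the proof in [1] uses through its Lemma 8. One could instead ask it of the single trajectory $\overline X^0$. With that reading the local theorem remains true, but the global one is false.

**Proposition 1.** *Replace the attraction hypothesis of Theorem 2 by the following: for every $T_f\ge T_0$, the trajectory $\overline X^0$ is $\lambda$-attractive on $[0,T_f]$.*

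*(a) If $p=1$ and the goal matrix does not depend on $T_f$, then Theorem 2 holds for every $\theta\in(\lambda,1)$, with its part (a) asserted for the trajectories $\overline X^\ell$ only.*

*(b) There is a controllable example with $p=2$, the zero seed, and goals constructed as in Section 2.2, that satisfies this hypothesis and in which $\overline X^1$ is not attractive for any large $T_f$.*

## 4 Conclusions

For an attractive periodic seed, the convergence of RIGA follows from the dissipation identity (4) and the stability of attraction under small $L^2$ changes of the input. Any contraction factor can be prescribed if the horizon is long enough. As in the theorems of [1], the feedback has no window or saturation, and the goals follow the switching strategy. The eigenvalue saturation strategy of [1, Section 4.2] and the Lyapunov function of [2] are not treated.

## A Proof of Theorem 2

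### A.1 An auxiliary result

**Lemma 1.** *Given $\tau>0$ and $0<\lambda<\theta<1$, there exists $\delta>0$ such that, whenever $|J|\le\tau$:*

*(a) If $\overline X$ is $\lambda$-attractive on $J$, every reference trajectory $\overline X'$ with $\max_J\|\overline X'-\overline X\|\le\delta$ is $\theta$-attractive on $J$.*

*(b) If $\overline u$ is $\lambda$-attractive on $J$, every input $\overline u'$ with $\|\overline u'-\overline u\|_J\le\varepsilon:=\delta/(s\sqrt\tau)$ is $\theta$-attractive on $J$.*

**Proof.** System (3) has the form $\dot Z=f(\overline X(t),Z)$, where $f$ is a real polynomial map, independent of the input, with $f(W,0)=0$. On the bounded convex set $\|W\|\le\sqrt n$, $\|Z\|\le2$, there is therefore a constant $L$ with $\|\partial_Zf\|\le L$ and $\|\partial_Wf\|\le L\|Z\|$.

Let $Z$ and $Z'$ be the errors for $\overline X$ and $\overline X'$ on $J=[t_0,t_1]$, with the same initial value $Z_0$, where $\|Z_0\|\le\beta$. By (4), both have norm at most $\|Z_0\|$. Thus

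$$\|\dot Z'-\dot Z\|\le L\|Z'-Z\|+L\delta\|Z_0\|.$$

Gronwall's inequality gives $\|Z'-Z\|\le e^{L\tau}\delta\|Z_0\|$ on $J$, and so

$$\|Z'(t_1)\|\le(\sqrt\lambda+e^{L\tau}\delta)\|Z_0\|.$$

The choice $\delta=e^{-L\tau}(\sqrt\theta-\sqrt\lambda)$ proves (a). For (b), compare each trajectory of $\overline u'$ with the trajectory of $\overline u$ that has the same value at $t_0$, and use (2). $\square$

### A.2 The pigeonhole argument

The seed is $\lambda$-attractive on every interval $[iT,iT+T_0]$, and factors multiply. So there is a multiple $\tau$ of $T$ such that the seed is $(\theta/2)$-attractive on each $J_i=[(i-1)\tau,i\tau]$. Take $\varepsilon$ from Lemma 1 for the factors $\theta/2<\theta$, and define

$$D=\frac{p\beta}{1-\sqrt\theta},\qquad N=\left\lceil\frac{KD^2}{\varepsilon^2}\right\rceil,\qquad T^*=N\tau.$$

Let $T_f\ge T^*$.

(a) The seed is $\theta$-attractive on $[0,T_f]$. Suppose that $\overline u^0,\dots,\overline u^{\ell-1}$ are. The steps $1,\dots,\ell$ form at most $p$ runs with a constant goal. By (6), along each run $d_j$ starts at a value at most $\beta$ and satisfies $d_{j+1}\le\sqrt\theta\,d_j$. Hence

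$$d_1+\dots+d_\ell\le D.\tag{8}$$

Integrating (4) gives $\|\widetilde u^j\|_{[0,T_f]}\le\sqrt K\,d_j$. Consequently,

$$\sum_{i=1}^N\|\overline u^\ell-\overline u^0\|_{J_i}^2\le\Big(\sum_{j=1}^\ell\|\widetilde u^j\|_{[0,T_f]}\Big)^2\le KD^2\le N\varepsilon^2 .$$

So $\|\overline u^\ell-\overline u^0\|_{J_i}\le\varepsilon$ for some $i\le N$. By Lemma 1, $\overline u^\ell$ is $\theta$-attractive on $J_i$, and hence on $[0,T_f]$. By induction, (a) and (8) hold for all $\ell$.

(b) The two inequalities follow from (a) and (6). By (8), $d_\ell\to0$. The nondecreasing sequence $q_\ell$ is eventually equal to some $q$. If $q<p$, then for large $\ell$

$$\operatorname{pdist}(X^{\ell-1}(T_f),X_g^{q+1})\le d_\ell+\alpha\le\beta,$$

which contradicts the maximality of $q_\ell$. Hence $q=p$.

(c) By (4) and (8), $\sum_j\max_t|\widetilde u^j(t)|\le2KsD=p\overline\mu\beta$. This gives the bound and the uniform convergence. By (2) and (b), the limit input steers $E$ to $X_g^pE=e^{\jmath\phi}F$. $\square$

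## B Existence of attractive inputs (Theorem 1)

### B.1 Auxiliary results

The first lemma makes quantitative an argument of [7, Section 2.7] and [1, Lemma 4]. The same idea underlies the invariance of uniform observability under output injection [8].

**Lemma 2.** *Let $\overline X$ be a reference trajectory on $J$. Suppose that, for some $\gamma>0$ and every frame $A$ with $\|A-E\|\le\beta$,*

$$\sum_{k=1}^m\int_J\langle E,\widetilde S_k(t)A\rangle^2\,dt\ge\gamma\|A-E\|^2.\tag{9}$$

*Then $\overline X$ is $\lambda$-attractive on $J$, with $\lambda$ depending only on $\gamma,K,s,|J|$.*

**Proof.** Take $A=E+Z(t_0)$ and $g_k(t)=2K\langle E,\widetilde S_k(t)A\rangle$. By (3),

$$|g(t)-\widetilde u(t)|\le2Ks\|Z(t)-Z(t_0)\|\le2Ks^2\sqrt{|J|}\,\|\widetilde u\|_J.$$

So $\|g\|_J\le C\|\widetilde u\|_J$ with $C=1+2Ks^2|J|$. By (4) and (9),

$$\|Z(t_0)\|^2-\|Z(t_1)\|^2=\frac{\|\widetilde u\|_J^2}{K}\ge\frac{4K\gamma}{C^2}\|Z(t_0)\|^2.\qquad\square$$

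Assume now the hypotheses of Theorem 1. Let $\mathfrak h$ be the real span of the matrices $W^\dagger S_kW$, with $W\in\mathrm U(n)$ and $1\le k\le m$. It is invariant under conjugation, so it is an ideal of $\mathfrak u(n)$. It contains a nonscalar matrix, since otherwise all reachable propagators would commute. As $\mathfrak{su}(n)$ is simple, $\mathfrak h$ is $\mathfrak u(n)$ or $\mathfrak{su}(n)$. In the second case $\bar n<n$, by hypothesis.

**Lemma 3.** *If the matrices $\widetilde S_k(t)$, $t\in J$, $1\le k\le m$, of one reference trajectory span $\mathfrak h$, then its input is $\lambda$-attractive on $J$ for some $\lambda$.*

**Proof.** Let $A=E+Z$ be a frame with $\|Z\|\le\beta$, and put $\Omega=EA^\dagger-AE^\dagger\in\mathfrak u(n)$. Then $2\langle E,\sigma A\rangle=\langle\Omega,\sigma\rangle$ for all $\sigma\in\mathfrak u(n)$. The Hermitian part of $E^\dagger A$ is $H=I-\frac12Z^\dagger Z$, and $\Re\operatorname{trace}[(E^\dagger A)^2]=\|H\|^2-\|E^\dagger A-H\|^2$. Hence

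$$\begin{aligned}\|\Omega\|^2&=2\bar n-2\Re\operatorname{trace}[(E^\dagger A)^2]\ge2\bar n-2\|H\|^2\\&=2\|Z\|^2-\tfrac12\|Z^\dagger Z\|^2\ge\tfrac12(4-\beta^2)\|Z\|^2.\end{aligned}$$

Let $\Omega_0$ be the orthogonal projection of $\Omega$ onto $\mathfrak h$. If $\mathfrak h=\mathfrak{su}(n)$, write $\Omega=\Omega_0+\jmath\nu I$ and choose a unit vector $x$ with $E^\dagger x=0$. Then $x^\dagger\Omega x=0$, so $|\nu|\le\|\Omega_0\|$. For either value of $\mathfrak h$, therefore, $\|\Omega\|^2\le(n+1)\|\Omega_0\|^2$.

By the spanning assumption, the quadratic form $\sigma\mapsto\sum_k\int_J\langle\sigma,\widetilde S_k\rangle^2dt$ on $\mathfrak h$ has a least eigenvalue $\kappa>0$. Taking $\sigma=\Omega_0$ gives (9) with $\gamma=\kappa(4-\beta^2)/(8n+8)$.

Any other trajectory with the same input is $\overline XW$ for a constant unitary $W$. Conjugation by $W$ is an isometry of $\mathfrak h$, so $\kappa$ is unchanged. Lemma 2 now gives a common $\lambda$. $\square$

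### B.2 Proof of Theorem 1

The idea is to build one spanning input by concatenation and then make it analytic, as in the theory of universal nonsingular controls [9]. The matrices $C_k^j$ and the genericity argument come from [7, 10], where they are based on Coron's return method.

Choose a basis of $\mathfrak h$ of the form $W_i^\dagger S_{k_i}W_i$, $i=1,\dots,r$. By controllability and right invariance, some trajectory starting at $I$ visits each $W_i$ at a time $t_i$. Approximate its input in $L^2$ by a polynomial input $u^*$. By (2), if the approximation is close enough, the matrices $\widetilde S_{k_i}(t_i)$ obtained from $u^*$ still form a basis. For $u^*$, the $\widetilde S_k$ are real analytic on $\mathbb R$. So their derivatives of all orders at $t=0$ span $\mathfrak h$.

For any smooth input, $\widetilde S_k^{(j)}=\overline X^\dagger C_k^j\overline X$, where

$$C_k^0=S_k,\qquad C_k^{j+1}=\dot C_k^j+\Big[C_k^j,\;S_0+\sum_{i=1}^m\overline u_iS_i\Big].$$

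Each $C_k^j$ is an $\mathfrak h$-valued polynomial in the derivatives of $\overline u$ of order less than $j$. Select $r$ of them that form a basis for $u^*$ at $t=0$. Let $Q$ be their determinant in a fixed basis of $\mathfrak h$, and let $M_0\ge1$ bound their orders $j$. By construction, $Q$ is a nonzero polynomial.

(a) If $Q\ne0$ at some $t\in J$, the derivatives of the $\widetilde S_k$ at $t$ span $\mathfrak h$. So do their values on $J$, and Lemma 3 applies.

(b) Fix $t\in J$ at which the window, if present, is nonzero. The $2M$ sines and cosines in (7) are a fundamental system of a linear differential equation of order $2M\ge M_0+1$. Hence the linear map $(\mathbf a,\mathbf b)\mapsto(\overline u_k^{(j)}(t))_{k,\,0\le j\le M_0}$ is onto. Multiplication by the window acts on these derivatives by an invertible triangular map. In both cases, the value of $Q$ at $t$ is a nonzero polynomial in $(\mathbf a,\mathbf b)$, and its zero set has measure zero. $\square$

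## C Is one attractive trajectory enough?

### C.1 Proof of Proposition 1(a)

As in [1], the early part of the horizon is used to make the error small on a final interval. Take $\delta,\varepsilon$ from Lemma 1 with $\tau=T_0+T$. Let $J=[t_0,T_f]$, where $t_0$ is a multiple of $T$ and $T_0\le|J|\le\tau$. On $J$, the trajectory $\overline X^0$ is a time shift of the seed trajectory that reaches the goal at time $|J|$. It is therefore $\lambda$-attractive on $J$.

Put $P=X^0(T)$. Since $X^0(t+T)=X^0(t)P$ and $\overline X^0$ is a right translate of $X^0$,

$$\|\overline X^0(t-iT)-\overline X^0(t)\|=\|P^i-I\|.$$

By compactness of $\mathrm U(n)$, $\|P^i-I\|\le\delta$ for infinitely many $i\ge1$. For each such $i$ with $iT\le t_0$, Lemma 1(a) shows that $\overline X^0$ is $\theta$-attractive on $J-iT$. The number of nonoverlapping intervals of this kind in $[0,t_0]$ tends to infinity with $T_f$. As $d_1\le\beta$, for large $T_f$ one has

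$$\|Z^1(t_0)\|\le\varepsilon(1-\sqrt\theta)/\sqrt K.$$

Suppose that $\overline X^0,\dots,\overline X^{\ell-1}$ are $\theta$-attractive on $J$. Then $\|Z^{j+1}(t_0)\|\le d_{j+1}\le\sqrt\theta\,\|Z^j(t_0)\|$ for $j\le\ell$. By (4),

$$\|\overline u^\ell-\overline u^0\|_J\le\sqrt K\sum_{j=1}^\ell\|Z^j(t_0)\|\le\varepsilon.$$

Since $\overline X^\ell(T_f)=\overline X^0(T_f)$, estimate (2) and Lemma 1(a) show that $\overline X^\ell$ is $\theta$-attractive on $J$. By induction this holds for all $\ell$. The remaining assertions follow as in Appendix A. $\square$

### C.2 Proof of Proposition 1(b)

**The goals.** Take $n=3$, $\bar n=1$, $E=e_1$, $F=e_2$, $S_0=0$ and the zero seed, so that $X^0\equiv I$. A unitary matrix sending $e_1$ to a multiple of $e_2$ has its first two diagonal entries equal to zero. So the permutation matrix $R$ exchanging $e_1$ and $e_2$ is one of the nearest such matrices to $I$. Take $X_g^2=R$ and $X_g^1=R^{1/2}$. Then

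$$v:=X_g^1e_1=\tfrac{1+\jmath}{2}e_1+\tfrac{1-\jmath}{2}e_2$$

is at distance $1$ from both $e_1$ and $e_2$. Choose $\alpha=1$ and $\beta=6/5<\sqrt2$, so that $q_1=1$.

**The system.** Let $S_1,S_2,S_3$ be an orthogonal basis of $\mathfrak{su}(2)$, acting on $\mathbb C^2=\operatorname{span}(e_1,e_2)$ and annihilating $e_3$, with

$$S_1=\begin{pmatrix}\jmath&-1-\jmath\\1-\jmath&-\jmath\end{pmatrix}.$$

For $w\in\mathbb C^2$ put $B(w)=e_3w^\dagger-we_3^\dagger$. Let $S_4=B(e_1)$, $S_5=B(v)$ and $S_6=\jmath e_3e_3^\dagger$.

Since $[\sigma,B(w)]=B(\sigma w)$ for $\sigma\in\mathfrak{su}(2)$, the generated Lie algebra contains every $B(w)$. It thus contains $\mathfrak{su}(3)$ and $S_6$, and equals $\mathfrak u(3)$. A driftless system whose matrices generate $\mathfrak u(n)$ is controllable [11].

Since $S_1e_1=2v-e_1$ and $S_1^2=-3I$ on $\mathbb C^2$, the real plane $\mathcal N=\mathbb Re_1+\mathbb Rv$ is invariant under $S_1$. The vectors $v,S_1v,S_2v,S_3v$ are an orthogonal real basis of $\mathbb C^2$, and the first two span $\mathcal N$. Also $S_4v=\frac{1+\jmath}2e_3$, $S_5v=e_3$ and $S_6v=0$.

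**The first reference is attractive.** It is the constant $X_g^1$. For a unit vector $A$ and $y=X_g^1A$, one has $\langle E,\widetilde S_kA\rangle=-\langle S_kv,y\rangle$. The vectors $S_kv$ span the real orthogonal complement of $v$. The component of $y$ in that space has squared norm $d^2(1-d^2/4)$, where $d=\|y-v\|=\|A-E\|$. So (9) holds on every interval of length one, with the same $\gamma$. By Lemma 2, the hypothesis holds with $T_0=1$. Moreover, $\|Z^1(T_f)\|\le1/5$ for large $T_f$, and then $q_2=2$.

**The second reference is not attractive.** For $k\ge2$, the vector $S_kv$ is orthogonal to $\mathcal N$. By uniqueness of solutions, $X^1(t)e_1$ stays in $\mathcal N$ and only the first component of $\overline u^1$ is nonzero. Hence

$$\overline y(t):=\overline X^1(t)e_1=e^{\varphi(t)S_1}e_2$$

for a real function $\varphi$. For $w\in\mathcal N$ one has $w^\dagger e_2\in(1+\jmath)\mathbb R$. By invariance of $\mathcal N$, also $w^\dagger\overline y(t)\in(1+\jmath)\mathbb R$. Thus $z=(1-\jmath)e_3/\sqrt2$ satisfies $\langle S_k\overline y(t),z\rangle=0$ for all $k$ and $t$.

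For small $\eta>0$, the unit vector $y(t)=\cos\eta\;\overline y(t)+\sin\eta\;z$ evolves with the input $\overline u^1$, and the feedback $-2K\langle S_k\overline y,y\rangle$ vanishes along it. It is therefore a closed loop solution whose error has small, constant, nonzero norm. So $\overline X^1$ is not $\theta$-attractive for any $\theta<1$. $\square$
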